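\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}_h}
\newcommand{\cV}{\mathcal{V}_h}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{The auxiliary space preconditioner for the weak Galerkin method in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how the auxiliary space preconditioner of Chen, Wang, Wang and Ye depends on the space dimension $d$. We consider the original and the reduced weak Galerkin system for the Poisson equation, with a Jacobi-type smoother and an exact solver in the conforming piecewise linear space. On every conforming simplicial mesh of a convex polytope the condition number is at most $C(l+1)(l+d)d^3\gamma^4$. Here $l$ is the polynomial degree on faces, $\gamma$ is the ratio of the largest element diameter to the smallest altitude, and $C$ is independent of $d$, $l$ and the mesh. On nonobtuse meshes the bound improves to $C(l+1)(l+d)d^2\gamma^2$. The main tool is a Poincar\'e inequality for vertex stars, derived from optimal transport, whose constant depends neither on the dimension nor on the element shapes. On a cube with at least $d^{3/2}$ cells in each direction, the condition number of the lowest order method has exact order $d^4$ for the Freudenthal triangulation and $d^3$ for the Union Jack triangulation, although the two meshes consist of congruent simplices. On a perforated cube it can grow exponentially in $d$.
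\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz polytope. Our model problem is
\begin{equation}\label{pde}
-\Delta u=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega .
\end{equation}
We discretize it by the weak Galerkin method of Wang and Ye \cite{WY} on a simplicial mesh, and ask how the cost of preconditioning the discrete system grows with $d$.

Chen, Wang, Wang and Ye \cite{CWWY} combined a smoother with a solver for conforming piecewise linear elements on the same mesh, following the auxiliary space method of Xu \cite{Xu}. For $d=2,3$ they proved a condition number bound independent of the mesh size. This holds both for the original system and for the reduced system, in which only face unknowns remain. Related results are due to Li and Xie \cite{LX1,LX2} and, for a hybridizable discontinuous Galerkin method, to Cockburn, Dubois, Gopalakrishnan and Tan \cite{CDGT}.

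Because the two levels share one mesh, the preconditioner appears to coarsen very mildly. In fact the standard triangulations of a fine cubical grid have about $(d+1)!/2$ faces per vertex. The auxiliary space is therefore a factorially small part of the discrete space. The proof in \cite{CWWY} also uses the bounded overlap of vertex patches, and one such patch in the Freudenthal mesh contains $(d+1)!$ simplices. Both facts suggest a severe loss as $d$ grows. The experiments of \cite{CWWY} show a mild one: on the reduced system, 8--10 iterations in the plane become 11--13 on the unit cube problem in space.

Let $l$ be the polynomial degree on faces and put
\[
m=(l+1)(l+d),\qquad \gamma=\frac{\text{largest element diameter}}{\text{smallest element altitude}} .
\]
The results below assume an exact auxiliary solver and a smoother that is spectrally equivalent to the block diagonal one defined in Section~\ref{sec:prec}. For the lowest order reduced system on a nonobtuse mesh, this class contains the Jacobi and symmetric Gauss--Seidel smoothers. All constants are independent of $d$, $l$ and the mesh. We prove the following.
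\begin{itemize}
\item On every conforming simplicial mesh of a convex polytope, the condition number is $O(md^3\gamma^4)$. If the mesh is nonobtuse, it is $O(md^2\gamma^2)$ (Theorem~\ref{thm:upper}).
\item On a cube with at least $d^{3/2}$ cells in each direction, it has exact order $md^3$ for the Freudenthal mesh and $md^2$ for the Union Jack mesh (Theorem~\ref{thm:sharp}). The first mesh attains the nonobtuse bound. Since the elements of the two meshes are congruent, no measure of element shape alone determines the order.
\item Convexity cannot simply be dropped. On a perforated cube with the same elements, the condition number of the lowest order reduced system is at least $\frac38(d-1)2^d$ (Theorem~\ref{thm:holes}).
\end{itemize}
The first two statements cover both element pairs of \cite{CWWY}, both systems, and the additive and the multiplicative preconditioner.

To our knowledge, no bound polynomial in $d$ was previously known for this preconditioner, even on a structured mesh. The dependence of multilevel methods on the dimension has been analyzed for tensor product spaces by Griebel and Hullmann \cite{GH}. For simplicial meshes, explicit Poincar\'e and quasi-interpolation constants were given by Veeser and Verf\"urth \cite{VV} and by Carstensen and Hellwig \cite{CH}. These are local estimates. For nonconvex patches they involve the geometry of the patch or its number of elements.

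We use the weighted vertex averages familiar from \cite{Car}, but we do not estimate them patch by patch. Averaging moves mass over a distance of at most two element diameters. Optimal transport carries out such a move without increasing the $L^2$ norm of the density along the way, and this gives one inequality for the sum over all patches. The underlying fact is McCann's displacement convexity \cite{McCann}. Its use for comparing negative Sobolev norms with Wasserstein distances is due to Loeper \cite{Loeper}; see also \cite[Section 5.5]{San}.

Section~\ref{sec:wg} describes the scheme and proves three estimates with explicit dependence on $d$. Section~\ref{sec:prec} contains the general upper bound. The two triangulations of the cube are treated in Section~\ref{sec:cube}, and the perforated domain in Section~\ref{sec:holes}.

\section{The weak Galerkin scheme in $d$ dimensions}\label{sec:wg}

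We write $X\lesssim Y$ if $X\le CY$ with an absolute constant $C$, and $X\approx Y$ if also $Y\lesssim X$. In estimates of condition numbers, $C$ may depend on the smoother constant $C_R$ of \eqref{smoother}. Unmarked norms and inner products are those of $L^2$, and $|\cdot|$ is the Euclidean or Frobenius norm.

Let $\T$ be a conforming simplicial mesh of $\Omega$. An element $K$ has vertices $\ba_0,\dots,\ba_d$, barycenter $\ba_K$ and barycentric coordinates $\lambda_i$. We set $\by_i=\ba_i-\ba_K$. The face $F_i$ opposite $\ba_i$ has outward unit normal $\bn_i$ and altitude $H_i$, so that
\[
\nabla\lambda_i=-\bn_i/H_i,\qquad H_i|F_i|=d\,|K| .
\]
Let $h$ be the largest diameter and $\rho$ the smallest altitude in $\T$, and put
\[
\gamma=h/\rho,\qquad \omega=\max_{K\in\T}\lambda_{\max}\Big(\sum_{i=0}^d\bn_i\bn_i^T\Big).
\]
Taking the trace shows that $1\le\omega\le d+1$. The mesh is \emph{nonobtuse} if $\bn_i\cdot\bn_k\le0$ for $i\ne k$ on every element. In that case $\omega\le2$. Indeed, the Gram matrix of the normals is $I-W$ with $W$ entrywise nonnegative. It is positive semidefinite, so the spectral radius of $W$ is at most one.

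We shall use several times that a random variable with values in an interval of length $L$ has variance at most $L^2/4$.

The space $V_h$ consists of pairs $v=\{v_0,v_b\}$ with $v_0\in P_j(K)$ on each element, $v_b\in P_l(F)$ on each face, and $v_b=0$ on $\partial\Omega$. As in \cite{CWWY} there are two choices:
\[
l=j,\quad G_j(K)=[P_j(K)]^d+xP_j(K),\qquad\text{or}\qquad l=j+1,\quad G_j(K)=[P_{j+1}(K)]^d .
\]
In both cases $[P_l]^d\subset G_j\subset[P_{l+1}]^d$, and every divergence-free field in $G_j$ belongs to $[P_l]^d$. The weak gradient $\nabla_wv|_K\in G_j(K)$ is determined by
\begin{equation}\label{wgrad}
(\nabla_wv,\bq)_K=-(v_0,\nabla\cdot\bq)_K+\langle v_b,\bq\cdot\bn\rangle_{\partial K}
\qquad\text{for all }\bq\in G_j(K).
\end{equation}
The original and the reduced system are associated with the positive definite forms
\[
a_h(v,v)=\|\nabla_wv\|^2,\qquad s_h(v_b,v_b)=\min_{v_0}\|\nabla_w\{v_0,v_b\}\|^2 .
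\]
By \eqref{wgrad}, $v_0$ is the minimizer exactly when $\nabla_wv$ is divergence-free on each element.

Let $Q_h=\{Q_0,Q_b\}$ be the local $L^2$ projections. For $u\in H_0^1(\Omega)$, \eqref{wgrad} shows that $\nabla_wQ_hu$ is the $L^2$ projection of $\nabla u$ onto $G_j$. Hence
\begin{equation}\label{stable}
s_h(Q_bu,Q_bu)\le a_h(Q_hu,Q_hu)\le\|\nabla u\|^2 .
\end{equation}
Let $\cV\subset H_0^1(\Omega)$ be the continuous piecewise linear space. For $u\in\cV$ both inequalities in \eqref{stable} are equalities, because $\nabla u$ is piecewise constant.

On faces we use the weighted norm
\[
\tn{v_b}^2=m\sum_{K\in\T}\sum_{i=0}^dH_i^{-1}\|v_b\|_{F_i}^2,\qquad m=(l+1)(l+d).
\]

\begin{lemma}\label{lem:inverse}
For all $v_b$, one has $s_h(v_b,v_b)\le\omega\tn{v_b}^2$ and $\|\nabla_w\{0,v_b\}\|^2\le3\omega\tn{v_b}^2$.
\end{lemma}

\begin{proof}
The inverse trace inequality of \cite{WH} states that $H_i\|p\|_{F_i}^2\le(k+1)(k+d)\|p\|_K^2$ for $p\in P_k(K)$. Thus, for $\bq\in[P_l(K)]^d$,
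\[
\sum_iH_i\|\bq\cdot\bn_i\|_{F_i}^2\le m\sum_i\|\bq\cdot\bn_i\|_K^2\le m\omega\|\bq\|_K^2 .
\]
For the minimizing $v_0$, the field $\bq=\nabla_wv$ has degree at most $l$ and satisfies $\|\bq\|_K^2=\langle v_b,\bq\cdot\bn\rangle_{\partial K}$. The Cauchy--Schwarz inequality gives the first claim. The second follows in the same way with $\bq=\nabla_w\{0,v_b\}$, since $(l+2)(l+1+d)\le3m$.
\end{proof}

Given $v\in V_h$, let $\bar v_i$ be the mean of $v_b$ on $F_i$ and let $\bg_K$ be the mean of $\nabla_wv$ on $K$. Put
\[
c_K=\frac1{d+1}\sum_{i=0}^d\bar v_i .
\]
Constant fields in \eqref{wgrad} show that $\bg_K$ is the gradient of $\sum_i\bar v_i(1-d\lambda_i)$. This affine function equals $c_K$ at $\ba_K$ and $\bar v_i$ at the barycenter $\ba_K-\by_i/d$ of $F_i$. Therefore
\begin{equation}\label{means}
\bg_K=-d\sum_i\bar v_i\nabla\lambda_i,\qquad c_K-\bar v_i=\frac1d\,\bg_K\cdot\by_i .
\end{equation}
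We regard $c$ and $\bg$ as piecewise constant functions on $\R^d$ that vanish outside $\Omega$. Clearly $\|\bg\|\le\|\nabla_wv\|$.

\begin{lemma}\label{lem:face}
For every $v\in V_h$ and every face $F_i$ of $K$,
\[
H_i\|v_b-c_K\|_{F_i}^2\le2h^2\|\nabla_wv\|_K^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{means}, $H_i\|\bar v_i-c_K\|_{F_i}^2\le h^2\|\nabla_wv\|_K^2/d$. It remains to show that $p=v_b-\bar v_i$ satisfies $H_i\|p\|_{F_i}^2\le h^2\|\nabla_wv\|_K^2$.

Write $p=\sum_{k=1}^lp_k$, where $p_k\in P_k(F_i)$ is orthogonal to $P_{k-1}(F_i)$. For $x=\ba_i+t(y-\ba_i)$ with $y\in F_i$, let $\varphi_k(x)=t^kp_k(y)$. This is a homogeneous polynomial of degree $k$ in $x-\ba_i$. Since $dx=H_it^{d-1}\,dt\,dy$, it is orthogonal to $P_{k-1}(K)$, and
\[
\|\varphi_k\|_K^2=\frac{H_i}{2k+d}\|p_k\|_{F_i}^2 .
\]

We use the Legendre operator of the simplex \cite{BS}. Let
\[
\mathbb M(x)=\sum_{s=0}^d\lambda_s(x)(\ba_s-x)(\ba_s-x)^T .
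\]
This is a covariance matrix, so $0\le\mathbb M\le\frac14h^2I$ on $K$. From $\mathbb M\nabla\lambda_s=\lambda_s(\ba_s-x)$ we get $\mathbb M\bn=0$ on $\partial K$. Moreover $\mathbb M+xx^T$ is affine. The operator $-\nabla\cdot\mathbb M\nabla$ is thus symmetric on polynomials, preserves each $P_k$, and multiplies leading terms of degree $k$ by $k(k+d)$. It follows that $-\nabla\cdot(\mathbb M\nabla\varphi_k)=k(k+d)\varphi_k$.

Now define
\[
\bq=\frac1{H_i}\sum_{k=1}^l\Big((x-\ba_i)\varphi_k+\frac1k\mathbb M\nabla\varphi_k\Big).
\]
Each summand is divergence-free and its terms of degree $k+1$ cancel, so $\bq\in[P_l]^d$. The normal component of $\bq$ is $p$ on $F_i$ and zero on the other faces. By orthogonality,
\begin{align*}
\Big\|(x-\ba_i)\sum_k\varphi_k\Big\|_K^2&\le\frac{h^2H_i}{d+2}\|p\|_{F_i}^2,\\
\Big\|\mathbb M\nabla\sum_k\frac{\varphi_k}k\Big\|_K^2&\le\frac{h^2}4\sum_k\frac{k+d}{k}\|\varphi_k\|_K^2\le\frac{h^2H_i}4\|p\|_{F_i}^2 .
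\end{align*}
Hence $\|\bq\|_K\le hH_i^{-1/2}\|p\|_{F_i}$. By \eqref{wgrad}, $\|p\|_{F_i}^2=(\nabla_wv,\bq)_K$, and the claim follows.
\end{proof}

The next lemma replaces the usual comparison of values along chains of neighboring elements. Set
\begin{equation}\label{eps}
\varepsilon^2=\begin{cases}4h^2/d&\text{if $\T$ is nonobtuse},\\ \omega\gamma^2h^2/d&\text{otherwise}.\end{cases}
\end{equation}

\begin{lemma}\label{lem:split}
For every $v\in V_h$ there is a splitting $c=u+r$ with $u\in H^1(\R^d)$ and
\[
\|\nabla u\|_{\R^d}\le\|\nabla_wv\|,\qquad\|r\|_{\R^d}\le\varepsilon\|\nabla_wv\| .
\]
\end{lemma}

\begin{proof}
Let $\psi\in C_c^\infty(\R^d)^d$ have Jacobian $D\psi$. The face means are single-valued and vanish on $\partial\Omega$, so
\[
(c,\nabla\cdot\psi)=\sum_K\sum_i(c_K-\bar v_i)\int_{F_i}\psi\cdot\bn_i .
\]
The divergence theorem for $(x-\ba_i)(\psi\cdot\bn_i)$ gives
\[
\int_{F_i}\psi\cdot\bn_i=-\int_K\Big(d\,\psi\cdot\nabla\lambda_i+\nabla\lambda_i^TD\psi\,(x-\ba_i)\Big).
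\]
Insert \eqref{means} and use $\sum_i(\bg_K\cdot\by_i)\nabla\lambda_i=\bg_K$. This yields $(c,\nabla\cdot\psi)=-(\bg,\psi)-(S,D\psi)$, where $S=0$ outside $\Omega$ and
\[
S|_K=\frac1d\sum_i\nabla\lambda_i\,\bq_i^T,\qquad\bq_i=(\bg_K\cdot\by_i)(x-\ba_i).
\]
In Fourier variables, $\mathrm i\zeta\hat c=\hat\bg-\mathrm i\hat S\zeta$. Define $\hat r=-\zeta^T\hat S\zeta/|\zeta|^2$ and $u=c-r\in L^2(\R^d)$. Then $|\hat r|\le|\hat S|$ and $|\zeta||\hat u|\le|\hat\bg|$. It therefore suffices to prove $|S|\le\varepsilon|\bg_K|$ on $K$.

On any mesh,
\[
d^2|S|^2\le\frac{\omega}{\rho^2}\sum_i|\bq_i|^2\le\omega\gamma^2\sum_i(\bg_K\cdot\by_i)^2\le\omega\gamma^2\frac{(d+1)h^2}4|\bg_K|^2,
\]
which gives the second case of \eqref{eps}.

On a nonobtuse element put $k_{is}=-\nabla\lambda_i\cdot\nabla\lambda_s\ge0$ and $\mathbf t_{is}=\ba_i-\ba_s$ for $i<s$. Since $\sum_i\nabla\lambda_i=0$, we have $|\sum_i\nabla\lambda_i\bq_i^T|^2=\sum_{i<s}k_{is}|\bq_i-\bq_s|^2$ for arbitrary vectors $\bq_i$. The choices $\ba_i$ and $\bg_K\cdot\ba_i$ give
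\[
\sum_{i<s}k_{is}|\mathbf t_{is}|^2=d,\qquad\sum_{i<s}k_{is}(\bg_K\cdot\mathbf t_{is})^2=|\bg_K|^2 .
\]
Our vectors satisfy $\bq_i-\bq_s=(\bg_K\cdot\mathbf t_{is})(x-\ba_i)-(\bg_K\cdot\by_s)\mathbf t_{is}$. The triangle inequality now gives $d|S|\le h(1+\sqrt d)|\bg_K|\le2h\sqrt d\,|\bg_K|$.
\end{proof}

\section{The preconditioner and its condition number}\label{sec:prec}

We treat the two systems together. For the original system, let $A$ be the matrix of $a_h$ and put
\[
\Pi=Q_h,\qquad\|v\|_D^2=\|\nabla_w\{v_0,0\}\|^2+\omega\tn{v_b}^2 .
\]
For the reduced system, let $A$ be the matrix of $s_h$ and put
\[
\Pi=Q_b,\qquad\|v_b\|_D^2=\omega\tn{v_b}^2 .
\]
The matrix $D$ has one block per element and per face, or one block per face. Lemma~\ref{lem:inverse} shows that $A\le6D$ in both cases. By the equality case of \eqref{stable}, $\cA=\Pi^tA\Pi$ is the stiffness matrix of $\cV$.

The smoother $R$ is any symmetric positive definite matrix with
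\begin{equation}\label{smoother}
C_R^{-1}D\le R^{-1}\le C_RD .
\end{equation}
The preconditioner of \cite{CWWY}, with an exact auxiliary solver, is given by
\begin{align*}
&\text{additive:}&&B=R+\Pi\cA^{-1}\Pi^t,\\
&\text{multiplicative:}&&I-BA=(I-RA)(I-\Pi\cA^{-1}\Pi^tA)(I-RA).
\end{align*}
For the multiplicative version we also assume $A\le R^{-1}$. The choice $R=(6D)^{-1}$ meets all of these conditions.

\begin{remark}\label{rem:gs}
Take the reduced system with $l=0$. Then $s_h(v_b,v_b)=\|\bg\|^2$, and by \eqref{means} the norm $\tn{\cdot}$ is generated by the diagonal $J$ of $A$. Thus $D^{-1}$ is the damped Jacobi smoother.

If the mesh is nonobtuse, then $A=J-L-L^t$ with $L$ strictly lower triangular and entrywise nonnegative. Since $A\ge0$, the Perron--Frobenius theorem gives $\|J^{-1/2}LJ^{-1/2}\|\le1$. The symmetric Gauss--Seidel smoother has
\[
R^{-1}=(J-L)J^{-1}(J-L^t)=A+LJ^{-1}L^t ,
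\]
so $A\le R^{-1}\le4J$. From $x^t(J-L^t)x\ge\frac12x^tJx$ we also get $R^{-1}\ge J/4$ (cf.\ \cite{Zik}). Hence \eqref{smoother} holds with $C_R=8$, for any ordering of the faces.
\end{remark}

Define
\[
\Lambda_0=\sup_{v\ne0}\inf_{w\in\cV}\frac{\|v-\Pi w\|_D^2}{\|v\|_A^2},\qquad
\Lambda_1=\sup_{v\ne0}\inf_{w\in\cV}\frac{\|v-\Pi w\|_D^2+\|\nabla w\|^2}{\|v\|_A^2}.
\]
The following reduction is standard.

\begin{lemma}\label{lem:abstract}
Both preconditioners satisfy $\kappa(BA)\lesssim\Lambda_1$. If $\cV\ne\{0\}$, then also $\kappa(BA)\gtrsim\Lambda_0$.
\end{lemma}

\begin{proof}
In the additive case \cite{Xu},
\[
\|v\|_{B^{-1}}^2=\inf_{w\in\cV}\big(\|v-\Pi w\|_{R^{-1}}^2+\|\nabla w\|^2\big).
\]
Hence $\Lambda_0\lesssim1/\lambda_{\min}(BA)\lesssim\Lambda_1$. The triangle inequality and $A\le6D$ give $\lambda_{\max}(BA)\lesssim1$. Taking $v=\Pi w\ne0$ gives $\lambda_{\max}(BA)\ge1$.

In the multiplicative case, $I-BA$ is positive semidefinite in the $A$ inner product, and it is singular if $\cV\ne\{0\}$. So $\lambda_{\max}(BA)\le1$, with equality in that case. The two-grid identity of \cite{FVZ} states that
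\[
\frac1{\lambda_{\min}(BA)}=\sup_{v\ne0}\inf_{w\in\cV}\frac{\|v-\Pi w\|_{\bar R^{-1}}^2}{\|v\|_A^2},\qquad\bar R=2R-RAR .
\]
Since $R\le\bar R\le2R$, this quantity is comparable to $\Lambda_0$, and $\Lambda_0\le\Lambda_1$.
\end{proof}

To bound $\Lambda_1$ we need one result from optimal transport. Let $1<p<\infty$, and let $\mu_0,\mu_1$ be compactly supported probability measures with densities $f_0,f_1\in L^2(\R^d)$. Let $\Gamma$ be an optimal coupling of them for the cost $|x-y|^p$. Then, for $0\le t\le1$, the image of $\Gamma$ under $(x,y)\mapsto(1-t)x+ty$ has a density $f_t$ with
\begin{equation}\label{mccann}
\|f_t\|^2\le(1-t)\|f_0\|^2+t\|f_1\|^2 .
\end{equation}
This is the displacement convexity of $\int f^2$; see \cite{McCann} for $p=2$ and \cite[Proposition 9.3.9]{AGS} for general $p$. The proof of the next lemma adapts the argument of \cite{Loeper} and \cite[Section 5.5]{San}.

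\begin{lemma}\label{lem:transport}
Let $\nu$ be a compactly supported measure on $\R^d\times\R^d$ whose two marginals are bounded by Lebesgue measure. Suppose that $|x-y|\le\tau$ holds $\nu$-almost everywhere. Then
\[
\int|u(x)-u(y)|^2\,d\nu\le2\tau^2\|\nabla u\|_{\R^d}^2\qquad\text{for all }u\in H^1(\R^d).
\]
\end{lemma}

\begin{proof}
Both sides are continuous on $H^1(\R^d)$, so we may take $u\in C_c^\infty(\R^d)$. Put
\[
\Phi=(u(x)-u(y))_+,\qquad Z=\int\Phi\,d\nu,\qquad N^2=\int\Phi^2\,d\nu .
\]
We show that $N\le\tau\|\nabla u\|$, and may assume $Z>0$.

Let $\mu_0,\mu_1$ be the marginals of the probability measure $\Phi\nu/Z$. For $\phi\in L^2(\R^d)$ we have $|\int\phi(x)\Phi\,d\nu|\le N\|\phi\|$, and likewise with $\phi(y)$. Thus $\mu_0$ and $\mu_1$ have densities of $L^2$ norm at most $N/Z$. Since $\Phi\nu/Z$ is a coupling, the optimal coupling $\Gamma$ satisfies $\int|x-y|^p\,d\Gamma\le\tau^p$. With $p'=p/(p-1)$, H\"older's inequality and \eqref{mccann} give
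\begin{align*}
\frac{N^2}Z=\int u\,d\mu_0-\int u\,d\mu_1
&\le\int_0^1\!\!\int|\nabla u((1-t)x+ty)|\,|x-y|\,d\Gamma\,dt\\
&\le\tau\sup_t\Big(\int|\nabla u|^{p'}f_t\Big)^{1/p'}
\le\tau\Big(\frac NZ\,\big\||\nabla u|^{p'}\big\|\Big)^{1/p'} .
\end{align*}
Letting $p\to\infty$ gives $N\le\tau\|\nabla u\|$. The same bound for $-u$ controls the negative part.
\end{proof}

Let $\lambda_z$ be the hat function of a mesh vertex $z$, and put $u_z=(u,\lambda_z)/(1,\lambda_z)$. Let $C_P$ be the smallest constant such that
\begin{equation}\label{CP}
\sum_{z\in\Omega}\int\lambda_z\,(u-u_z)^2\le C_P^2\|\nabla u\|_{\R^d}^2\qquad\text{for all }u\in H^1(\R^d),
\end{equation}
where the sum runs over the interior vertices.

\begin{lemma}\label{lem:stars}
Every conforming simplicial mesh, in every dimension, satisfies $C_P\le2h$.
\end{lemma}

\begin{proof}
Let $d\nu=\sum_{z\in\Omega}\lambda_z(x)\lambda_z(y)(1,\lambda_z)^{-1}\,dx\,dy$. Both marginals have density $\sum_{z\in\Omega}\lambda_z\le1$, and $|x-y|\le2h$ on the support. The left side of \eqref{CP} equals $\frac12\int|u(x)-u(y)|^2\,d\nu$, so Lemma~\ref{lem:transport} applies.
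\end{proof}

Let $\delta$ be the largest distance to $\partial\Omega$ from a point of an element that has a vertex on $\partial\Omega$. Thus $\delta\le h$.

\begin{lemma}\label{lem:decomp}
If $\Omega$ is convex, then for both systems
\[
\Lambda_1\lesssim\frac{\omega md^2}{\rho^2}\Big(C_P^2+\delta^2+\varepsilon^2+\frac{h^2}d\Big).
\]
\end{lemma}

\begin{proof}
Let $v\in V_h$. For the reduced system we take the minimizing $v_0$, so that $\|\nabla_wv\|$ is the $A$-norm in both cases. Define $w\in\cV$ by $w(z)=c_z$ at the interior vertices, and put
\[
E^2=\sum_z\int\lambda_z\,(c-w(z))^2=\sum_K\frac{|K|}{d+1}\sum_i(c_K-w(\ba_i))^2 .
\]
Here the first sum is over all vertices. Write $c=u+r$ as in Lemma~\ref{lem:split}. By \eqref{CP}, the interior vertices contribute at most $(C_P\|\nabla u\|+\|r\|)^2$ to $E^2$.

The boundary vertices contribute at most $\|c\|_{\Omega_\delta}^2$, where $\Omega_\delta$ is the set of points of $\Omega$ within distance $\delta$ of $\partial\Omega$. Almost every $x\in\Omega_\delta$ has a unique nearest boundary point $x^*$. Put $x'=2x^*-x$. By convexity, $x'\notin\Omega$ and $x^*$ is the point of $\overline\Omega$ nearest to $x'$. The map $x\mapsto x'$ is therefore injective. It is piecewise a reflection, so it preserves measure. Apply Lemma~\ref{lem:transport}, with $\tau=2\delta$, to the image of Lebesgue measure on $\Omega_\delta$ under $x\mapsto(x,x')$. Since $c(x')=0$, we obtain
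\[
\|c\|_{\Omega_\delta}\le2\sqrt2\,\delta\|\nabla u\|+2\|r\| .
\]
Together with Lemma~\ref{lem:split}, this proves
\begin{equation}\label{E}
E^2\lesssim(C_P^2+\delta^2+\varepsilon^2)\|\nabla_wv\|^2 .
\end{equation}

On $K$ we have $\nabla w=\sum_i(w(\ba_i)-c_K)\nabla\lambda_i$, and Jensen's inequality gives
\[
\|w-c_K\|_{F_i}^2\le\frac{|K|}{H_i}\sum_{s\ne i}(w(\ba_s)-c_K)^2 .
\]
Split $v_b-Q_bw=(v_b-c_K)-Q_b(w-c_K)$ on $\partial K$ and use Lemma~\ref{lem:face}. This gives
\[
\|\nabla w\|^2\le\frac{\omega(d+1)}{\rho^2}E^2,\qquad
\tn{v_b-Q_bw}^2\le\frac{2m(d+1)}{\rho^2}\big(2h^2\|\nabla_wv\|^2+dE^2\big).
\]
With \eqref{E}, these estimates settle the reduced system.

For the original system, the remaining term is controlled by \eqref{stable} and Lemma~\ref{lem:inverse}:
\[
\|\nabla_w\{v_0-Q_0w,0\}\|\le\|\nabla_wv\|+\|\nabla w\|+\sqrt{3\omega}\,\tn{v_b-Q_bw}. \qedhere
\]
\end{proof}

We now combine Lemmas~\ref{lem:abstract}, \ref{lem:stars} and \ref{lem:decomp} with \eqref{eps} and the bounds on $\omega$.

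\begin{theorem}\label{thm:upper}
Let $\T$ be any conforming simplicial mesh of a convex polytope in $\R^d$, $d\ge2$, and let $R$ satisfy \eqref{smoother}, with $A\le R^{-1}$ in the multiplicative case. For both element pairs, both systems and both preconditioners,
\[
\kappa(BA)\lesssim\omega md^2\gamma^2\Big(1+\frac{\omega\gamma^2}d\Big)\lesssim(l+1)(l+d)\,d^3\gamma^4 .
\]
If $\T$ is nonobtuse, then
\[
\kappa(BA)\lesssim(l+1)(l+d)\,d^2\gamma^2 .
\]
\end{theorem}

\begin{remark}
The same $B$ can be used for a diffusion matrix with eigenvalues in $[\alpha,\beta]$, at the price of a factor $\beta/\alpha$. In the additive version, $\cA^{-1}$ may be replaced by a preconditioner for $\cA$, scaled so that the preconditioned spectrum contains $1$ in its convex hull. The bounds are then multiplied by the condition number of that preconditioner.
\end{remark}

\section{Sharp estimates on cubical grids}\label{sec:cube}

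\subsection{Two triangulations of the cube}
Let $\Omega=(0,n)^d$ be divided into unit cubes. Each cube, with local coordinates $\xi\in[0,1]^d$, is cut into the $d!$ simplices
\[
0\le\xi_{\sigma(1)}\le\dots\le\xi_{\sigma(d)}\le1,\qquad\sigma\text{ a permutation}.
\]
If $\xi_i$ is the fractional part of $x_i$, we obtain the \emph{Freudenthal} mesh. If $\xi_i=\operatorname{dist}(x_i,2\mathbb Z)$, we obtain the \emph{Union Jack} mesh. Both are conforming \cite{Todd}.

The barycentric coordinates are the $d+1$ gaps in the above chain of inequalities. Hence all elements are congruent and nonobtuse. The two faces of an element that lie on the boundary of its cube have altitude $1$, and the others have altitude $1/\sqrt2$. Thus
\[
h^2=d,\qquad\rho^2=\tfrac12,\qquad\gamma^2=2d,\qquad\varepsilon=2,\qquad\delta\le1 .
\]
Within a cube, let $\lambda_X$ be the hat function of the vertex whose local coordinates are $1$ on $X\subset\{1,\dots,d\}$ and $0$ elsewhere. Then
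\begin{equation}\label{hat}
\lambda_X(\xi)=\big|\{t\in(0,1):\ \xi_i>t\text{ for }i\in X,\ \ \xi_i\le t\text{ for }i\notin X\}\big| .
\end{equation}

Theorem~\ref{thm:upper} gives $\kappa(BA)\lesssim md^3$ for both meshes. On the Union Jack mesh, the vertex stars have a better Poincar\'e constant.

\begin{lemma}\label{lem:jack}
On the Union Jack mesh, $C_P\le1$.
\end{lemma}

\begin{proof}
Let $z$ be an interior vertex, let $X$ be the set of indices with $z_i$ odd, and let $k=|X|$. By \eqref{hat}, $\lambda_z$ is the integral over $t\in(0,1)$ of the indicator function of the box
\[
|x_i-z_i|<1-t\quad(i\in X),\qquad|x_i-z_i|\le t\quad(i\notin X).
\]
So $\lambda_z/(1,\lambda_z)$ is the density of the random point $x$ with
\[
x_i=z_i+(1-t)Y_i\quad(i\in X),\qquad x_i=z_i+tY_i\quad(i\notin X).
\]
Here $Y$ is uniform on $[-1,1]^d$, and $t$ is independent of $Y$ with density proportional to $t^{d-k}(1-t)^k$.

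Let $u$ be smooth and put $\Psi(t)=\mathbb E[u(x)\,|\,t]$. The boxes have sides of length at most $2$. Their Poincar\'e inequality gives
\[
\mathbb E\operatorname{Var}(u(x)\,|\,t)\le\frac4{\pi^2}\,\mathbb E|\nabla u(x)|^2 .
\]
Since $|\partial_tx|^2\le d$, we have $\Psi'(t)^2\le d\,\mathbb E[|\nabla u(x)|^2\,|\,t]$. The Jacobi operator for the density of $t$ has first positive eigenvalue $d+2$. Hence
\[
\operatorname{Var}\Psi\le\frac1{d+2}\,\mathbb E\big[t(1-t)\Psi'(t)^2\big]\le\frac14\,\mathbb E|\nabla u(x)|^2 .
\]
Adding the two estimates and using $4/\pi^2+1/4<1$, we find $\int\lambda_z(u-u_z)^2\le\int\lambda_z|\nabla u|^2$. Summation over $z$ completes the proof.
\end{proof}

\subsection{Lower bounds}
We look for slowly varying functions that the auxiliary space does not see. For a continuous function $U$, let $c(U)$ be the piecewise constant function whose value on $K$ is the average of the $d+1$ face means of $U$.

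\begin{lemma}\label{lem:modes}
Let $d\ge5$ and $n\ge2$. On each of the two meshes there is a Lipschitz function $U$ with $|U|\le1$ such that the piecewise constant function $\theta|_K=U(\ba_K)$ satisfies
\[
(\theta,w)=0\ \text{ for all }w\in\cV,\qquad\|\theta\|^2\ge\frac{|\Omega|}{16},\qquad|c(U)-\theta|\lesssim d^{-1/2}.
\]
Moreover, $|\nabla U|^2\lesssim1/d$ on the Freudenthal mesh and $|\nabla U|^2\lesssim1$ on the Union Jack mesh.
\end{lemma}

\begin{proof}
Suppose that an affine function $\ell$ takes values on $K$ in an interval of length $L$. Its mean on a face differs from $\ell(\ba_K)$ by at most $L/d$. Its variance on that face equals the variance of its $d$ vertex values divided by $d+1$. Therefore
\begin{equation}\label{conc}
\frac1{|F_i|}\int_{F_i}|\ell-\ell(\ba_K)|\le\frac Ld+\frac L{2\sqrt{d+1}}\le\frac{2L}{\sqrt d}.
\end{equation}

\emph{Freudenthal mesh.} Put $s(x)=x_1+\dots+x_d$ and
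\[
U(x)=\cos\Big(\frac{2\pi}{d+1}\Big(s(x)-\frac d2\Big)+\phi\Big),\qquad\phi\in\{0,\pi/2\}.
\]
One of the two phases gives $\|\theta\|^2\ge|\Omega|/2$, and we choose it. The gradient bound is immediate. The bound on $c(U)-\theta$ follows from \eqref{conc} with $\ell=s$ and $L=d$.

On the cube with lowest corner $z'$, we have $\theta=\cos(2\pi s(z')/(d+1)+\phi)$. Around an interior vertex $z$ there are $\binom dk$ cubes with $s(z')=s(z)-k$. By \eqref{hat}, the integral of $\lambda_z$ over each of them is $k!(d-k)!/(d+1)!$. Hence
\[
(\theta,\lambda_z)=\frac1{d+1}\sum_{k=0}^d\cos\Big(\frac{2\pi(s(z)-k)}{d+1}+\phi\Big)=0 .
\]

\emph{Union Jack mesh.} Let $N=\lfloor(d+1)/2\rfloor\ge3$. Define $\chi(t)=\sin(2\pi t/N)$ for $0\le t\le N$ and $\chi(t)=0$ otherwise. Put
\[
U=\chi\big((d+1)\xi_1\big)\,\chi\big((d+1)\xi_2-N\big).
\]
Each factor has Lipschitz constant at most $6\pi$. This gives the gradient bound. With \eqref{conc} for $\ell=\xi_1,\xi_2$ and $L=1$, it also gives the bound on $c(U)-\theta$.

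Let $p_i$ be the rank of $\xi_i$ on $K$, counted in increasing order. Then $(d+1)\xi_i(\ba_K)=p_i$, so
\[
\theta|_K=\chi(p_1)\chi(p_2-N).
\]
The two factors are supported in the disjoint subsets $\{1,\dots,N-1\}$ and $\{N+1,\dots,2N-1\}$ of $\{1,\dots,d\}$. Each has sum zero and sum of squares $N/2$. Consequently
\[
\frac{\|\theta\|^2}{|\Omega|}=\frac{N^2}{4d(d-1)}\ge\frac1{16}.
\]

It remains to check that $\theta$ is orthogonal to each $\lambda_X$ on each cube. Put $k=d-|X|$. The elements containing this vertex are those for which $p_i\in I_i$ for all $i$, where $I_i=\{p>k\}$ for $i\in X$ and $I_i=\{p\le k\}$ otherwise. Every pair of distinct ranks in $I_1\times I_2$ occurs equally often among them. The integral of $\theta\lambda_X$ is therefore a multiple of
\[
\Big(\sum_{p\in I_1}\chi(p)\Big)\Big(\sum_{p\in I_2}\chi(p-N)\Big).
\]
If $k\ge N$, the set $I_1$ contains all or none of the support of the first factor. If $k<N$, the same is true of $I_2$ and the second factor. In either case the product vanishes.
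\end{proof}

\begin{lemma}\label{lem:lower}
Let $n\ge d^{3/2}$. For both systems, $\Lambda_0\gtrsim md^3$ on the Freudenthal mesh and $\Lambda_0\gtrsim md^2$ on the Union Jack mesh.
\end{lemma}

\begin{proof}
For a Lipschitz function $u\in H_0^1(\Omega)$, take $v=Q_hu$ or $v=Q_bu$, according to the system. By \eqref{stable}, $\|v\|_A\le\|\nabla u\|$. Since $H_i\le1$ and $\omega\ge1$, every $w\in\cV$ satisfies
\begin{equation}\label{lowD}
\begin{aligned}
\|v-\Pi w\|_D^2&\ge md\sum_K|K|\sum_i\Big(\frac1{|F_i|}\int_{F_i}(u-w)\Big)^2\\
&\ge md(d+1)\|c(u)-c(w)\|^2 .
\end{aligned}
\end{equation}

Take $U$ and $\theta$ from Lemma~\ref{lem:modes}, and let
\[
u=\eta U,\qquad\eta=\min\{1,\operatorname{dist}(x,\partial\Omega)/\tau\},\qquad\tau=\frac n{256\,d}.
\]
Then $|\nabla\eta|^2\le\tau^{-2}\lesssim1/d$. Hence $\|\nabla u\|^2\lesssim|\Omega|/d$ on the Freudenthal mesh, and $\|\nabla u\|^2\lesssim|\Omega|$ on the Union Jack mesh.

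The cubes on which $\eta\not\equiv1$ make up a fraction at most $2d(\tau+1)/n\le\frac1{128}+2d^{-1/2}$ of $\Omega$. On them $|c(u)-c(U)|\le1$. Thus there is an absolute constant $d_0\ge5$ such that, for $d\ge d_0$,
\[
(\theta,c(u))\ge\|\theta\|^2-\Big(\frac1{128}+Cd^{-1/2}\Big)|\Omega|\ge\frac{|\Omega|}{32}.
\]
The function $c(w)$ is the elementwise mean of $w$, so $(\theta,c(w))=(\theta,w)=0$. Since $\|\theta\|^2\le|\Omega|$, it follows that $\|c(u)-c(w)\|^2\ge|\Omega|/32^2$. Together with \eqref{lowD}, this proves the lemma for $d\ge d_0$.

For the finitely many $d<d_0$ it suffices to show $\Lambda_0\gtrsim m$. Choose an element $K$ with two interior faces $F_0$ and $F_1$, and let $K'$ be its neighbor across $F_1$. Let $u$ be the product of the hat functions of the vertices of $F_0$, scaled to have mean one on $F_0$. It vanishes on all other faces, and $\|\nabla u\|\lesssim1$.

No continuous piecewise linear function has the same face means as $u$ on $K\cup K'$. Such a function would vanish on $K'$ and equal one at the vertices of $F_0$, while $F_0$ and $K'$ share a vertex. The vector of face means of $u$ therefore has a positive distance, depending only on $d$, from the space of face means of these functions. The first inequality in \eqref{lowD} gives $\Lambda_0\gtrsim m$.
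\end{proof}

Theorem~\ref{thm:upper} gives the upper bound for the Freudenthal mesh. Lemmas~\ref{lem:decomp} and \ref{lem:jack} give $\Lambda_1\lesssim md^2$ for the Union Jack mesh. With Lemmas~\ref{lem:abstract} and \ref{lem:lower}, we arrive at the following result.

\begin{theorem}\label{thm:sharp}
Let $d\ge2$ and $n\ge d^{3/2}$, and let $R$ be as in Theorem~\ref{thm:upper}. For both element pairs, both systems and both preconditioners,
\[
\kappa(BA)\approx
\begin{cases}
(l+1)(l+d)\,d^3&\text{on the Freudenthal mesh},\\
(l+1)(l+d)\,d^2&\text{on the Union Jack mesh}.
\end{cases}
\]
The upper bounds hold for every $n$.
\end{theorem}

By Remark~\ref{rem:gs}, the lowest order reduced system with symmetric Gauss--Seidel smoothing thus has condition number of order $d^4$ or $d^3$, for every ordering of the unknowns.

The extra factor $d$ has a geometric explanation. All Freudenthal simplices have their longest edge in the direction $(1,\dots,1)$, and the auxiliary space misses a wave of length about $\sqrt d$ in that direction. In the Union Jack mesh, the longest edges are spread over all the cube diagonals.

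\section{A nonconvex example}\label{sec:holes}

Convexity entered the proof only through the boundary vertices, in Lemma~\ref{lem:decomp}. In high dimensions these vertices can remove the whole auxiliary space even though the boundary has very small area.

Let $n=2^d+1$ and
\[
\Omega=(0,n)^d\setminus\Big(\bigcup_{k=1}^{(n-1)/2}[2k-1,2k]\Big)^d .
\]
This is a cube from which separated unit cubes have been removed. Let $\T$ be the restriction to $\Omega$ of either mesh of Section~\ref{sec:cube}. It is nonobtuse and has $\gamma^2=2d$.

\begin{theorem}\label{thm:holes}
On this mesh, take the reduced system with $l=0$ and the additive preconditioner with the Jacobi smoother. Then
\[
\kappa(BA)\ge\tfrac38(d-1)\,2^d .
\]
\end{theorem}

\begin{proof}
Every lattice point of $[0,n]^d$ lies on $\partial\Omega$. Hence $\cV=\{0\}$ and $B=J^{-1}$, where $J$ is the diagonal of $A$. In particular $\lambda_{\max}(BA)\ge1$.

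Let $v_b=1$ on all interior faces. An element has at most two boundary faces. They have altitude one and orthogonal normals. By \eqref{means}, $|\bg_K|^2$ is $d^2$ times the number of boundary faces of $K$. Each unit facet of $\partial\Omega$ contains $(d-1)!$ faces, and $|K|=1/d!$. Therefore
\[
s_h(v_b,v_b)=d\,|\partial\Omega|\le2d^2n^d\big(n^{-1}+2^{-d}\big)\le4d^2\,2^{-d}n^d .
\]
Each element also has $d-1$ interior faces of altitude $1/\sqrt2$, so
\[
\|v_b\|_J^2\ge2d^2(d-1)|\Omega|\ge\tfrac32d^2(d-1)n^d .
\]
The quotient of these two bounds is a lower bound for $1/\lambda_{\min}(BA)$.
\end{proof}

We close with the limits of the analysis.
\begin{enumerate}
\item The nonobtuse bound of Theorem~\ref{thm:upper} is attained by the Freudenthal mesh. We do not know whether the bound $md^3\gamma^4$ for general meshes is sharp.
\item The ratio $\gamma$ is global, so the results do not give uniform bounds on strongly graded meshes.
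\item The auxiliary problem is solved exactly. How a multigrid solver for that problem depends on $d$ is a separate question, which is not addressed here.
\end{enumerate}

\end{document}
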